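\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of the Sensitivity Bound for\\
Finitely Piecewise Constant Subgradient Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharifnassab, Tsitsiklis, and Golestani proved that, for the subgradient
flow of a convex piecewise linear function on $\R^n$ with finitely many
pieces, an additive disturbance displaces the trajectory by at most a
constant times the largest norm reached by the integral of the
disturbance. We give a short, elementary proof, which examines the point
of an error path that is farthest from the origin. The constant is
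explicit and depends only on the dimension and on the differences between
the drift vectors. The same argument compares two perturbed trajectories
of such a system, which confirms a conjecture of those authors.
\end{abstract}

\section{\bf Introduction}\label{s:intro}

We study how far a disturbance can move a trajectory of the system
$\dot x\in-\partial\Phi(x)$, when $\Phi$ is the maximum of finitely many
affine functions on $\R^n$.

To see what is at stake, let $x(\cdot)$ be a trajectory of this system,
and let $\tilde x(\cdot)$ start at the same point and obey
$\dot{\tilde x}\in-\partial\Phi(\tilde x)+u(t)$. Subgradient flows of
convex functions are non-expansive, which gives
\begin{equation}\label{eq:weak}
\|\tilde x(t)-x(t)\|\le\int_0^t\|u(\tau)\|\,d\tau .
\end{equation}
This estimate ignores cancellation in $u(\cdot)$. The main theorem of
Sharifnassab, Tsitsiklis, and Golestani \cite{STG} moves the norm outside
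the integral:
\begin{equation}\label{eq:strong}
\|\tilde x(t)-x(t)\|\le
C\,\sup_{s\le t}\Big\|\int_0^s u(\tau)\,d\tau\Big\|,
\end{equation}
with $C$ independent of $t$, of $u(\cdot)$, and of the starting point.
For typical zero-mean noise, the right-hand side of \eqref{eq:weak} is of
order $t$, while that of \eqref{eq:strong} is of order $\sqrt t$. The
theorem has been used to analyze the Max-Weight scheduling policy
\cite{TE}, for which it yields fluctuation bounds and state space collapse
results \cite{STG2}.

The proof in \cite{STG}, which is the only one we know of, is long. It
introduces critical points and their basins, reduces the dynamics far from
critical points to lower-dimensional systems, develops a separate estimate
inside a basin, and counts the passages between these regimes. It also
relies on non-expansiveness, on the fine structure of unperturbed
trajectories, and on an error bound for intersections of half-spaces. Our
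proof needs none of these. It consists of two lemmas of a few lines each,
followed by Gram--Schmidt orthogonalization. It covers the full theorem of
\cite{STG}, including discontinuous perturbations and uniformity over
constant external fields, and it allows both trajectories to be perturbed.

The closest related ideas come from two other subjects. The first is the
perceptron cycling theorem \cite{BL}, which says that a sequence stays
bounded if its increments come from a finite set and each has a
non-positive inner product with the current iterate. Quantitative
extensions appear in \cite{AH} and, with errors in the choice of the
increment, in \cite{Harks}. There are similar results for successive
projections onto finitely many affine subspaces \cite{ADW,Mesh}. Our first
lemma says that an error path obeys a continuous-time rule of the
perceptron type.

The second subject is the Lipschitz continuity of the Skorokhod map on a
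polyhedron, which is proved by constructing an invariant convex set or a
Lyapunov function \cite{DI,Kre,KV}. Our starting point was the Lyapunov
function in \cite{Kre}, attributed there, as we recall, to V.~Lovicar. It
is a maximum of shifted squared distances from subspaces spanned by the
normals, with recursively chosen shifts. We borrow from it the family of
subspaces, the angle parameter, and the idea of paying a constant factor
for each added dimension. Our contribution is to bring the problem of
\cite{STG} into this circle of ideas, and to replace the construction of a
Lyapunov function, and the verification of its decrease, by one
application of the Pythagorean theorem at a farthest point. No result from
these works is used in the proof.

Section~\ref{s:prelim} fixes the definitions, Section~\ref{s:main} states
the theorem, and Section~\ref{s:proof} proves it. Section~\ref{s:disc}
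discusses consequences and the size of the constant.

\section{\bf Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\|v\|$ for the Euclidean norm of $v\in\R^n$, $v^T$ for its
transpose, and $d(v,L)$ for its distance from a subspace $L$. The convex
hull of a set $S$ is $\mathrm{Conv}(S)$. The span of the empty set is
$\{0\}$.

\subsection{Perturbed Dynamical Systems}
A dynamical system is a set-valued map $F:\R^n\to2^{\R^n}$.

\begin{definition}[Perturbed Trajectories]\label{def:traj}
Let $x_0\in\R^n$ and $U:[0,\infty)\to\R^n$. A function $x(\cdot)$ is a
\emph{perturbed trajectory} of $F$, with \emph{starting point} $x_0$ and
\emph{perturbation} $U$, if there is a locally integrable function
$\zeta(\cdot)$ such that, for all $t\ge0$,
\begin{equation}\label{eq:traj}
x(t)=x_0+\int_0^t\zeta(\tau)\,d\tau+U(t),\qquad
\zeta(t)\in F\big(x(t)\big).
\end{equation}
If $U\equiv0$, the trajectory is \emph{unperturbed}.
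\end{definition}

This is Definition~1 of \cite{STG}, with the starting point written out
and without the requirement that $U$ be right-continuous. The setting of
\eqref{eq:strong} corresponds to $U(t)=\int_0^tu(\tau)\,d\tau$.

\subsection{The Class of Systems}
Following \cite{STG}, we call $F$ a \emph{Finitely Piecewise Constant
Subgradient} (FPCS) system if $F=-\partial\Phi$, where
\begin{equation}\label{eq:phi}
\Phi(x)=\max_{\mu\in\M}\big(-\mu^Tx+b_\mu\big)
\end{equation}
for a finite set $\M\subset\R^n$ of \emph{drifts} and real numbers
$b_\mu$. Let $\M(x)$ be the set of drifts that attain the maximum at $x$.
The usual formula for the subdifferential of a maximum of affine functions
reads
\begin{equation}\label{eq:conv}
F(x)=\mathrm{Conv}\big(\M(x)\big).
\end{equation}

Our constant is expressed through the finite set of unit vectors
\[
\A=\Big\{\frac{\mu-\nu}{\|\mu-\nu\|}\ \Big|\ \mu,\nu\in\M,\ \mu\ne\nu\Big\}.
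\]
Let $\delta$ be the smallest value of $d(a,L)$, where $L$ is the span of a
subset of $\A$ and $a\in\A\setminus L$. There are finitely many such pairs
$(a,L)$, so $\delta>0$. If $\A$ is empty, we set $\delta=1$.

\section{\bf Main Result}\label{s:main}

\begin{theorem}[Sensitivity of FPCS Systems]\label{th:main}
Let $F$ be an FPCS system on $\R^n$, and let $C=(1+1/\delta)^n$. If
$x(\cdot)$ and $\tilde x(\cdot)$ are perturbed trajectories with the same
starting point and with perturbations $U$ and $\tilde U$, then for every
$T\ge0$,
\begin{equation}\label{eq:main}
\|\tilde x(T)-x(T)\|\le C\sup_{0\le t\le T}\|\tilde U(t)-U(t)\|.
\end{equation}
For every $\lambda\in\R^n$, the same holds for the system
$F(\cdot)+\lambda$, with the same $C$.
\end{theorem}

The case $U\equiv0$ is Theorem~1 of \cite{STG}.

The obstacle identified in \cite{STG} is that a perturbed trajectory can
switch between pieces of $\Phi$ arbitrarily often, so that estimates for
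the individual pieces cannot be added up. We avoid following the
trajectories through these switches. We take the largest value $w$ of the
accumulated drift difference, and bound its coordinates one at a time in a
suitably chosen orthonormal basis. Each coordinate is bounded by looking
at a single earlier instant.

\section{\bf Proof}\label{s:proof}

Fix $T\ge0$ and let $\theta$ be the supremum in \eqref{eq:main}, which we
may assume to be finite. Let $\zeta$ and $\tilde\zeta$ be the functions in
\eqref{eq:traj} for the two trajectories, and define the \emph{error path}
\[
z(t)=\int_0^t\big(\tilde\zeta(\tau)-\zeta(\tau)\big)\,d\tau .
\]
It is continuous, $z(0)=0$, and by \eqref{eq:traj},
\begin{equation}\label{eq:close}
\big\|\tilde x(t)-x(t)-z(t)\big\|\le\theta,\qquad\forall\ t\in[0,T].
\end{equation}

\subsection{A Property of the Error Path}
The first lemma is the only place where the form of $F$ is used.

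\begin{lemma}\label{lem:record}
Let $q\in\R^n$ and $s\in(0,T]$ satisfy $q^Tz(t)<q^Tz(s)$ for all
$t\in[0,s)$. Then some $a\in\A$ satisfies $a^Tq>0$ and
$a^Tz(s)\le\theta$.
\end{lemma}

\begin{proof}
For each $t<s$, the integral of $q^T(\tilde\zeta-\zeta)$ over $[t,s]$ is
positive, so $q^T\tilde\zeta(\tau)>q^T\zeta(\tau)$ for some
$\tau\in(t,s)$. By \eqref{eq:conv}, there are
$\mu\in\M(\tilde x(\tau))$ and $\nu\in\M(x(\tau))$ with
$q^T\mu>q^T\nu$. Thus $a=(\mu-\nu)/\|\mu-\nu\|$ belongs to $\A$, and
$a^Tq>0$. Since $\mu$ and $\nu$ attain the maximum in \eqref{eq:phi} at
$\tilde x(\tau)$ and $x(\tau)$, respectively,
\[
(\mu-\nu)^T\tilde x(\tau)\ \le\ b_\mu-b_\nu\ \le\ (\mu-\nu)^Tx(\tau).
\]
Hence $a^T(\tilde x(\tau)-x(\tau))\le0$, and \eqref{eq:close} gives
$a^Tz(\tau)\le\theta$.

Now let $t\uparrow s$. Because $\A$ is finite, the same $a$ occurs along a
sequence of times $\tau\to s$. By continuity, $a^Tz(s)\le\theta$.
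\end{proof}

\subsection{The Farthest Point}
Let $w$ be a point of largest norm in the compact set $z([0,T])$.

\begin{lemma}\label{lem:far}
If $w=p+q$, with $p^Tq=0$ and $q\ne0$, then some $a\in\A$ satisfies
\[
0<a^Tq\le\|p\|+\theta .
\]
\end{lemma}

\begin{proof}
The continuous function $q^Tz(\cdot)$ starts at zero and takes the value
$q^Tw=\|q\|^2>0$ somewhere in $[0,T]$. Let $s$ be the first time that it
does so. Lemma~\ref{lem:record} then provides an $a\in\A$ with $a^Tq>0$
and $a^Tz(s)\le\theta$. Since $z(s)-q$ is orthogonal to $q$, and $w$ is a
farthest point,
\[
\|z(s)-q\|^2=\|z(s)\|^2-\|q\|^2\le\|w\|^2-\|q\|^2=\|p\|^2 .
\]
Therefore $a^Tq=a^T\big(q-z(s)\big)+a^Tz(s)\le\|p\|+\theta$.
\end{proof}

\subsection{Completing the Proof of the Theorem}
We build subspaces $L_0\subset L_1\subset\cdots$, each spanned by a subset
of $\A$, starting with $L_0=\{0\}$. Given $L_k$, write $w=p_k+q_k$, with
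$p_k\in L_k$ and $q_k$ orthogonal to $L_k$. If $q_k=0$, we stop.

Otherwise, Lemma~\ref{lem:far} provides an $a\in\A$ with
$0<a^Tq_k\le\|p_k\|+\theta$. The first inequality shows that
$a\notin L_k$, and we let $L_{k+1}$ be the span of $L_k$ and $a$. Let $a'$
be the component of $a$ orthogonal to $L_k$, so that
$\|a'\|=d(a,L_k)\ge\delta$. The vector $p_{k+1}-p_k$ is the projection of
$q_k$ on the line spanned by $a'$, and $(a')^Tq_k=a^Tq_k$. Consequently,
\[
\|p_{k+1}-p_k\|=\frac{a^Tq_k}{\|a'\|}\le\frac{\|p_k\|+\theta}{\delta},
\]
and the triangle inequality yields
\[
\|p_{k+1}\|+\theta\le\Big(1+\frac1\delta\Big)\big(\|p_k\|+\theta\big).
\]
Since $\dim L_k=k$, we stop at some $k\le n$, and then $p_k=w$. Using
\eqref{eq:close} and $p_0=0$, we conclude that
\[
\|\tilde x(T)-x(T)\|\le\|w\|+\theta\le\Big(1+\frac1\delta\Big)^n\theta .
\]

Finally, $F(\cdot)+\lambda$ is the FPCS system with potential
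$\Phi(x)-\lambda^Tx$ and set of drifts $\M+\lambda$. Translating $\M$
leaves $\A$ unchanged, and hence also $\delta$ and $C$. \qed

\section{\bf Discussion}\label{s:disc}

\subsection{Implications}
The second open problem in \cite[Section V-C]{STG} is the conjecture that
nearby perturbations of an FPCS system produce nearby trajectories.
Theorem~\ref{th:main} confirms it, with a linear bound. In the terminology
of \cite{SG}, FPCS systems have bounded sensitivity in the strong sense.
Taking $\tilde U=U$ also shows that a starting point and a perturbation
determine at most one trajectory.

The constant does not involve the offsets $b_\mu$, and it is easy to
evaluate in small cases. For the two-queue example of \cite{STG}, where
$\Phi(x)=\max\{x_1,x_2,0\}$, we have $\delta=1/\sqrt2$ and
$C=3+2\sqrt2<5.83$. The values reported in \cite{STG} are $1921$ from the
general proof, and $6.5$ from an argument adapted to that example.

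\subsection{Generalizations}
Lemma~\ref{lem:record} compares the two trajectories at one and the same
instant $\tau$. The proof therefore works without change if the offsets
$b_\mu$ depend on time, provided that both trajectories see the same
offsets. On the other hand, the finiteness of $\M$, which gave us
$\delta>0$ and the last step of Lemma~\ref{lem:record}, cannot simply be
dropped: \cite{SG} gives a convex potential with infinitely many linear
pieces for which \eqref{eq:strong} fails.

\subsection{An Open Problem}
It is asked in \cite{STG} whether $C$ can be polynomial in the number of
pieces. Some dependence on the angles is unavoidable, even with three
pieces in the plane. To see this, fix $\epsilon\in(0,1]$ and let
\[
\Phi(x)=\max\{x_1,-x_1,\epsilon x_2\},\qquad x_0=(\epsilon,1),
\]
for which $\delta=\epsilon/\sqrt{1+\epsilon^2}$. The unperturbed
trajectory moves to the origin along the line $x_1=\epsilon x_2$, with
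velocity $-\epsilon(\epsilon,1)/(1+\epsilon^2)$. Now let
$\sigma(t)=(-1)^{\lfloor t/\epsilon\rfloor}$. The function
$\tilde x(t)=(\epsilon\sigma(t),1)$ satisfies \eqref{eq:traj} with
$\tilde\zeta(t)=(-\sigma(t),0)$ and
\[
\tilde U(t)=\Big(\epsilon\sigma(t)-\epsilon
+\int_0^t\sigma(\tau)\,d\tau,\ 0\Big).
\]
We have $\|\tilde U(t)\|\le2\epsilon$ for all $t$, while the distance
between the trajectories eventually exceeds $1$. Any valid constant is
thus at least $1/(2\epsilon)$, which is of order $1/\delta$. We do not
know whether the constant in Theorem~\ref{th:main} can be replaced by a
polynomial in $n$, $|\M|$, and $1/\delta$.

\end{document}
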